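# Beyond-pairwise interactions can improve population coding by a factor of order N/log N, but at most polylogarithmically for bounded-variance Gaussian stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triplet interactions have been found to raise the information transmitted by optimized spin-glass models of ten neurons by up to about 20%. Here we determine how large this gain can become in a population of $N$ neurons. We allow arbitrary coupling strengths and firing rates, and assume that the inputs have uniformly bounded third absolute moments. Among stimuli about which some network transmits at least one nat, the largest ratio of optimal triplet to optimal pairwise information is of order $N/\log N$. The same law holds when all orders are added at once, and for the step from any fixed order $k\ge2$ to order $k+1$. More generally, if some network transmits $t$ nats, with $1\le t\le cN$, the amount guaranteed at a fixed order $k\ge2$ is of order $t(t+\log N)/N$. For jointly Gaussian stimuli with bounded variances and arbitrary correlations, the gain over pairwise networks is only $O(\log^4N)$.

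## I. Introduction

Recordings from retina and cortex show higher-order correlations (HOC) that pairwise maximum entropy models do not capture [1,2]. One way to ask what they are good for is to optimize a model population with and without them. Tkačik *et al.* [3] introduced an Ising encoder, in which the stimulus acts as an external field, and maximized the mutual information (MI) over its pairwise couplings. Zylberberg and Shea-Brown [4] added triplet couplings. For ten neurons with homogeneous parameters and natural-image inputs, they found gains of 5–10%, rising to 15–20% at low firing rates. From the number of terms in a weak-stimulus expansion, they suggested that the gain might grow with population size.

Related work leaves the size of this gain open. Cayco-Gajic *et al.* [5] varied triplet correlations at fixed lower moments, for two stimuli and up to 40 neurons. Fitzgerald and Sharpee [6] derived the pairwise couplings of maximally informative networks. Pairwise sufficiency has been studied for maximizing multi-information [7] and for fitting distributions [8]. Recent MI estimates for thousands of neurons assume conditional independence [9]. We know of no earlier sharp bound on the ratio computed in [4], nor of a polylogarithmic bound for correlated Gaussian stimuli.

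This raises two questions. How large can that ratio be in a population of $N$ neurons? Can it be as large when the stimulus has only second-order structure? We answer the first up to a constant factor, under the conditions stated below, and show that the answer to the second is no.

## II. Results

### A. Encoding model

The response is $\sigma\in\{-1,1\}^N$, with $N\ge2$, and the stimulus is a random vector $h\in\mathbb R^N$. A network is specified by its spontaneous activity distribution $\mu$, and responds according to

$$p_h(\sigma)=\frac{\mu(\sigma)\,e^{h\cdot\sigma}}{\sum_{\sigma'}\mu(\sigma')\,e^{h\cdot\sigma'}}.\tag{1}$$

Let $\mathcal E_k$ be the closure of the set of distributions $\mu\propto e^{P}$ with $P$ a polynomial of degree at most $k$. Define

$$MI_k=\max_{\mu\in\mathcal E_k}I(h;\sigma).$$

The information is continuous in $\mu$, so $MI_k$ is also the supremum over finite couplings. Uncoupled neurons with optimized biases achieve $MI_1$, and unrestricted networks achieve $MI_N$. For $k=3$, Eq. (1) is the model of [4], whose reliability $\beta$ and stimulus $h^s$ enter through $h=\beta h^s/2$. We impose neither homogeneity nor a firing-rate constraint.

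Throughout, we fix $B\ge1$ and assume

$$\mathbb E|h_i|^3\le B^3\qquad\text{for all }i.\tag{2}$$

Logarithms are natural. The positive constants $c$ and $C$ may change from line to line. They depend only on $B$ and, where it appears, on $k$.

### B. How much can HOC improve coding? An upper limit

**Theorem 1.** *Every stimulus satisfying (2) has*

$$MI_1\ge c\,\frac{MI_N^2}{N}.\tag{3}$$

*If also $MI_N\ge1$, then*

$$MI_2\ge c\,\frac{MI_N\,(MI_N+\log N)}{N}.\tag{4}$$

Equation (3) bounds the gain from all interactions together by $CN/MI_N$. Large gains therefore require little information per neuron.

The proof is in Appendix B. The response of an uncoupled population gives a rough reconstruction of the stimulus, and no network can extract much from the reconstruction error. The logarithm in Eq. (4) comes from a second mechanism: a code driven by sufficiently weak inputs can be thinned to about $\sqrt N$ codewords, which a pairwise network can store.

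### C. When is the limit reached?

**Theorem 2.** *Fix $k\ge2$ and let $N$ be sufficiently large.*

*(a) There is a stimulus with all $|h_i|\le1$ such that*

$$MI_{k+1}\ge c\log N,\qquad MI_k\le C\,\frac{\log^2N}{N}.$$

*(b) For every $t$ with $1\le t\le cN$, there is a stimulus with all $|h_i|\le1$ such that*

$$MI_N\ge t,\qquad MI_k\le C\,\frac{t\,(t+\log N)}{N}.$$

Thus Eq. (4) is sharp throughout this range, even if $MI_2$ is replaced by $MI_k$. Combining Eq. (4) with part (a) answers our first question.

**Corollary.** *Fix $k\ge2$. As $N\to\infty$, with suprema over stimuli that satisfy (2) and have $MI_N\ge1$,*

$$\sup\frac{MI_{k+1}}{MI_k}=\Theta\!\left(\frac N{\log N}\right),\qquad \sup\frac{MI_N}{MI_k}=\Theta\!\left(\frac N{\log N}\right).\tag{5}$$

The stimuli in part (a) are faint copies of about $N^k$ random patterns, with amplitude of order $(\log N)/N$ per neuron. A network of order $k+1$ can store the patterns approximately, and can then add the faint inputs coherently.

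The difficulty is to exclude every network of order $k$. Classical capacity results give the scale $N^{k-1}$ for patterns stored as local minima [10,11]. Here a network may benefit from partial overlaps, may use some neurons as hidden units, and may have weights of unlimited size and precision. Appendix C shows that, despite this freedom, $O(N^k\log N)$ bits specify any member of $\mathcal E_k$ to inverse-polynomial accuracy.

### D. What happens for Gaussian stimuli?

Gaussian stimuli can benefit greatly from pairwise coupling. If $h_i=z/N$ for a standard normal $z$, then $MI_1\le1/(2N)$, whereas a ferromagnet transmits a constant amount. Higher orders cannot give another gain of this size.

**Theorem 3.** *Every jointly Gaussian stimulus satisfying (2), whatever its correlations, has*

$$MI_N\le C\,(\log N)^4\,MI_2.\tag{6}$$

No lower bound on $MI_N$ and no weak-stimulus limit is needed. The proof, in Appendix D, bounds the information of any network by its response second moments. It then builds a pairwise network that reproduces a scaled version of the corresponding linear code. Most neurons in that network perform arithmetic, so we must also control the stimulus that they receive.

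## III. Discussion and Conclusions

### A. Does the gain grow with population size?

For suitable stimuli it does, as anticipated in [4], and Eq. (5) gives the rate. The extremal stimuli are weak at each neuron, which agrees qualitatively with the larger gains found there at small $\beta$. Theorem 3 shows that any gain growing as a power of $N$ requires non-Gaussian structure.

### B. Limitations

Our constructions use strong, inhomogeneous couplings, and our constants are not optimized. The results describe how the model scales and give no numerical predictions at $N=10$. We do not claim that the exponent 4 in Eq. (6) is sharp. Whether the Gaussian ratio is bounded independently of $N$ remains open.

### C. Summary and Conclusions

Under condition (2), and when at least one nat can be transmitted, the largest possible benefit of beyond-pairwise interactions is a factor of order $N/\log N$. Triplets already attain it. For Gaussian stimuli satisfying (2), the benefit is at most polylogarithmic.

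## Appendix A: Preliminaries

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, KL for relative entropy and TV for total variation distance. We use Hoeffding's inequality, the inequalities of Pinsker and Fano, and the following standard facts [12].

For every fixed distribution $q$, we have $I(h;\sigma)\le\mathbb E\,\mathrm{KL}(p_h\|q)$. Equation (1) gives, on the support of $\mu$,

$$|\log(p_h/p_{h'})|\le2|h-h'|_1.\tag{A1}$$

If events $E_a$ determined by $h$ form a partition with entropy $H$, then any observation $X$ satisfies

$$\sum_a\mathbb P(E_a)I(h;X|E_a)\le I(h;X)\le H+\sum_a\mathbb P(E_a)I(h;X|E_a).\tag{A2}$$

The Donsker–Varadhan inequality is

$$\mathbb E_PG\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^G.\tag{A3}$$

Adding a constant vector to $h$ leaves each $MI_k$ unchanged, since the biases can absorb it. We can also impose constraints. If $P$ and $\Phi\ge0$ have degree at most $k$, and $\Phi$ vanishes at some state, then $\mu\propto\mathbf 1_{\{\Phi=0\}}e^P$ belongs to $\mathcal E_k$. It is the limit of the distributions proportional to $e^{P-\lambda\Phi}$ as $\lambda\to\infty$.

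**Lemma 1 (addressing).** *Let $k\ge1$, let $A$ be a set of $kn$ neurons, and take any list of at most $n^k$ patterns in $\{-1,1\}^N$. The patterns can be altered on $A$ so that they are distinct and their uniform distribution belongs to $\mathcal E_{k+1}$.*

*Proof.* Split $A$ into $k$ groups of size $n$, and let $x_{g,a}\in\{0,1\}$ indicate that neuron $a$ of group $g$ is active. Give each pattern its own address $j\in\{1,\dots,n\}^k$, and call that pattern $s^j$. With $X_j=\prod_gx_{g,j_g}$, set

$$\Phi=\sum_g\Big(\sum_ax_{g,a}-1\Big)^2+\sum_{j\text{ used}}X_j\sum_{i\notin A}(1-s^j_i\sigma_i)+\sum_{j\text{ unused}}X_j.$$

This is nonnegative and has degree at most $k+1$. It vanishes exactly when $A$ displays a used address and the other neurons display its pattern. ∎

## Appendix B: Proof of Theorem 1

### 1. Probing the stimulus with uncoupled neurons

Draw biases $b_i$ independently from a density $f$. Let $\tau$ be the response of uncoupled neurons with inputs $h_i+b_i$. The *probe* $Y=(b,\tau)$ satisfies $I(h;Y)=I(h;\tau|b)\le MI_1$.

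Let $1-\psi(s,t)$ be the Bhattacharyya coefficient $\int\sqrt{dP\,dQ}$ between the laws of $(b_i,\tau_i)$ for $h_i=s$ and $h_i=t$. Then

$$\psi(s,t)\ge c\min(|s-t|,1)^2\;\mathbb P\big(-b_1\text{ is within distance 1 of }[s,t]\big).\tag{B1}$$

Indeed, for such a bias the segment $[s+b_1,t+b_1]$ contains a piece of length $\min(|s-t|,1)$ inside $[-2,2]$, where the slope of $\tanh$ is bounded below. Moreover, one minus a Bhattacharyya coefficient is at least $\mathrm{TV}^2/2$.

Put $\Psi(h,h')=\sum_i\psi(h_i,h_i')$. The next lemma is an instance of known inequalities between information and Hellinger distance [13,14].

**Lemma 2.** *Let $h'$ be a fresh draw from the posterior of $h$ given $Y$, and let $h''$ be an independent copy of $h$. For any $f$,*

$$\mathbb E\,\Psi(h,h')\le MI_1,\qquad\mathbb E\min(\Psi(h,h''),1)\le2MI_1.$$

*Proof.* The Bhattacharyya coefficient for the whole probe is $\mathrm{BC}=\prod_i(1-\psi)\le e^{-\Psi}$. Set

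$$G=\tfrac12\log\frac{p(Y|h')}{p(Y|h)}-\log\mathrm{BC}(h,h').$$

If $h'$ were independent of $(h,Y)$, we would have $\mathbb Ee^G=1$. Hence (A3) gives $\mathbb EG\le I(h';h,Y)=I(h;Y)$. The first term of $G$ is integrable by (A1). Its mean is zero because $h$ and $h'$ are exchangeable given $Y$. This proves the first claim.

Next, $\mathbb E[1-\mathrm{BC}(h,h'')]$ is the variance of the random element $\sqrt{p(\cdot|h)}$ of $L^2$. It is therefore at most

$$\mathbb E\big\|\sqrt{p(\cdot|h)}-\sqrt{p(\cdot)}\big\|^2\le I(h;Y).$$

The second claim follows from $1-e^{-\Psi}\ge\frac12\min(\Psi,1)$. ∎

### 2. The quadratic bound

Take $f(b)=\frac14(1+|b|)^{-3/2}$. Equation (B1) yields

$$\psi(s,t)\ge\frac{c\,(s-t)^2}{(1+|s|+|t|)^{5/2}},\qquad\psi(s,t)\ge\frac{c\min(|s-t|,1)^2}{(1+\min(|s|,|t|))^{3/2}}.\tag{B2}$$

Let $\sigma$ be the response of an arbitrary network, generated independently of $(Y,h')$ given $h$. For an event $E$ determined by $h$, we have

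$$I(h;\sigma|E)\le I(h;Y|E)+I(h;\sigma|Y,E).$$

Given $Y$, the draw $h'$ is independent of $(h,\sigma)$. We may therefore condition the last term on $h'$ and use $p_{h'}$ as the reference distribution. By (A1) and (A2),

$$\mathbb P(E)I(h;\sigma|E)\le MI_1+2\,\mathbb E\big[|h-h'|_1\mathbf 1_E\big].$$

Since $h'$ has the same law as $h$, Hölder's inequality and (2) give

$$\mathbb E\big[(1+|h_i|+|h_i'|)^{5/2}\mathbf 1_E\big]\le C\,\mathbb P(E)^{1/6}.$$

Cauchy–Schwarz, (B2) and Lemma 2 now imply

$$\mathbb P(E)I(h;\sigma|E)\le MI_1+C\sqrt{N\,MI_1}\;\mathbb P(E)^{1/12}.\tag{B3}$$

Taking $E$ to be the whole space, and using $MI_1\le N$, proves Eq. (3).

### 3. Isolating the weak stimuli

Write $t=MI_N\ge1$ and fix an optimal network. Equation (3) implies Eq. (4) if $t\ge\log N$ or if $N$ is bounded. We may thus assume that $N$ is large and $t\le\log N$. We may also assume that

$$MI_1\le a\,t\log N/N\tag{B4}$$

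for a small constant $a$ to be chosen, since otherwise Eq. (4) holds.

By Lemma 2, some fixed vector $h^0$ has $\mathbb E\min(\Psi(h,h^0),1)\le2MI_1$. Its coordinates obey $|h^0_i|\le2B+1$. If one did not, (B2) would give $\psi(h_i,h_i^0)\ge c$ on the event $|h_i|\le2B$. That event has probability at least $7/8$, which contradicts (B4). With $\Delta=h-h^0$, another use of (B2) gives

$$\mathbb E\min(|\Delta|^2,1)\le C\,MI_1.\tag{B5}$$

Set $\ell=\frac18\log N$ and partition the stimuli into

$$E_1=\{|\Delta|_1\le\ell\},\qquad E_2=\{|\Delta|_1>\ell,\ |\Delta|\le1\},\qquad E_3=(E_1\cup E_2)^c.$$

By (B5), $\mathbb P(E_3)\le C\log^2N/N$. By (B3), its contribution to the sum in (A2) is $o(1)$.

For $E_2$, use $|\Delta|_1^2\le N|\Delta|^2$ and the reference distribution $p_{h^0}$. This gives

$$\mathbb P(E_2)\le\frac{CN\,MI_1}{\ell^2}\le Ca,\qquad\mathbb P(E_2)I(h;\sigma|E_2)\le\frac{CN\,MI_1}{\ell}\le Cat.$$

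For small $a$ and large $N$, the partition has entropy at most $1/4$. Equation (A2) then gives $I(h;\sigma|E_1)\ge1/2$, and we also have $\mathbb P(E_1)\ge1/2$.

### 4. Thinning the code

In this subsection $h$ and $h''$ are independent and both conditioned on $E_1$. Their log-likelihood ratio is at most $4\ell$ in absolute value. Hence

$$\tfrac12\le\mathbb E\,\mathrm{KL}(p_h\|p_{h''})\le8\ell\,\mathbb E\,\mathrm{TV}(p_h,p_{h''}).$$

As in likelihood encoding [15], draw $M=\lceil\sqrt N\rceil$ states $s^j$ independently from $p_{h^0}$. Define

$$r_h=\frac{p_h}{p_{h^0}},\qquad Z_h=\frac1M\sum_jr_h(s^j),\qquad q_h(j)=\frac{r_h(s^j)}{MZ_h}\propto e^{\Delta\cdot s^j}.$$

Under $p_{h^0}$, the ratio $r_h$ has mean one and is at most $e^{2\ell}$. Thus $\mathbb E|Z_h-1|\le e^\ell/\sqrt M\le N^{-1/8}$.

The vector $(r_h(s^j)/M)_j$ is at $\ell_1$ distance $|Z_h-1|$ from $q_h$. Averaged over the sample, its $\ell_1$ distance from the corresponding vector for $h''$ is $2\,\mathrm{TV}(p_h,p_{h''})$. Some sample therefore satisfies

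$$\mathbb E\,\mathrm{TV}(q_h,q_{h''})\ge\frac1{16\ell}-N^{-1/8}.$$

Choose a set $A$ of $M$ neurons with $\mathbb E|\Delta_A|_1\le\ell M/N$, and apply Lemma 1 with $k=1$. Each $\Delta\cdot s^j$ changes by at most $2|\Delta_A|_1$, so $q_h$ changes by at most $4|\Delta_A|_1$ in TV. After absorbing $h^0$ into the biases, we have a pairwise network whose response laws satisfy $\mathbb E\,\mathrm{TV}(\tilde q_h,\tilde q_{h''})\ge1/(32\ell)$.

By Pinsker's inequality and the triangle inequality, its information conditional on $E_1$ is at least $\frac12(32\ell)^{-2}$. Thus $MI_2\ge c/\log^2N$. For large $N$ this exceeds $t\log N/N$, which proves Eq. (4). ∎

## Appendix C: Proof of Theorem 2

### 1. How many different networks are there?

**Lemma 3.** *Let $d=\sum_{j=1}^k\binom Nj$ and $0<\eta\le\frac12$. There is a set of at most $(d/\eta)^{Cd}$ distributions such that every member of $\mathcal E_k$ is within TV distance $\eta$ of one of them.*

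Stability of maximum entropy distributions is known under assumptions on the facets of the marginal polytope [16]. We avoid such assumptions by using the volume count that bounds the number of facets of a 0/1 polytope [17].

*Proof.* Let $T(\sigma)\in\{0,1\}^d$ list the products of between one and $k$ distinct variables $(1+\sigma_i)/2$. These vectors affinely span $\mathbb R^d$. Write $\mu_\theta\propto e^{\theta\cdot T}$, and define the energy

$$u_\theta(\sigma)=\max_{\sigma'}\theta\cdot T(\sigma')-\theta\cdot T(\sigma)\ge0.$$

Since $\mu_\theta\le e^{-u_\theta}$, the mean energy is at most the entropy of $\mu_\theta$, and hence at most $N$.

*Bounding the weights.* Put $R=N+\log(4/\eta)$, and let $\sigma_0$ have zero energy. Consider all $\theta'$ for which $\theta'\cdot(T(\sigma_0)-T(\sigma))$ equals $u_\theta(\sigma)$ when $u_\theta(\sigma)\le R$, and is at least $R$ otherwise. This polyhedron contains $\theta$ and contains no line, so it has a vertex $\theta'$.

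That vertex solves a nonsingular system with coefficients in $\{0,\pm1\}$ and right sides in $[0,R]$. By Cramer's rule, $|\theta'|_\infty\le d!\,R$, so $u_{\theta'}\le U:=d\cdot d!\,R$.

Both $\mu_\theta$ and $\mu_{\theta'}$ give mass at most $2^Ne^{-R}\le\eta/4$ to $\{u_\theta>R\}$. Their conditional laws on the complement agree. Thus $\mathrm{TV}(\mu_\theta,\mu_{\theta'})\le\eta/4$.

*Labeling the bounded networks.* Triangulate the convex hull of the $T(\sigma)$ using only its vertices. Each simplex has volume at least $1/d!$ and lies in the unit cube, so there are at most $d!$ simplices.

For $\theta$ with $u_\theta\le U$, choose a simplex containing the mean $m_\theta=\mathbb E_\theta T$, and write $m_\theta=\sum_{a=0}^d\lambda_aT(\sigma^a)$ in barycentric coordinates. Set $\gamma=\eta^2/(6N)$ and $\delta=\gamma/((d+1)U)$. Label $\theta$ by its simplex and the integers

$$\Big\lfloor\gamma^{-1}\log\frac1{\max(\lambda_a,\delta)}\Big\rfloor,\qquad a=0,\dots,d.$$

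The number of labels is at most $d!\,(1+\gamma^{-1}\log\delta^{-1})^{d+1}\le(d/\eta)^{Cd}$.

If $\theta$ and $\theta'$ share a label, then $\lambda_a'\le e^\gamma\lambda_a+2\delta$. Since $\sum_a\lambda_au_\theta(\sigma^a)$ is the mean energy,

$$\theta\cdot(m_\theta-m_{\theta'})=\sum_a(\lambda_a'-\lambda_a)u_\theta(\sigma^a)\le2\gamma N+2\gamma\le3\gamma N.$$

Adding the same bound with the roles exchanged gives

$$\mathrm{KL}(\mu_\theta\|\mu_{\theta'})+\mathrm{KL}(\mu_{\theta'}\|\mu_\theta)=(\theta-\theta')\cdot(m_\theta-m_{\theta'})\le\eta^2.$$

By Pinsker's inequality, the TV distance is at most $\eta/2$. One representative per label therefore covers all finite networks within $3\eta/4$, and covers their closure within $\eta$. ∎

### 2. The stimulus, and networks that encode it

Let $n=\lfloor N/(8k)\rfloor$ and $M_0=\lfloor n^k/2\rfloor$. Take an integer $M$ with $M_0\le M\le e^{c_0N}$, where $c_0$ is a small absolute constant. Draw patterns $\xi^1,\dots,\xi^M$ independently and uniformly from $\{-1,1\}^N$. Let $h$ be uniform on the vectors

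$$\pm\varepsilon\xi^j,\qquad\varepsilon=\frac{8\log M}N\le1.$$

Each property of the patterns used below holds with probability tending to one, so some choice has them all. First, Hoeffding's inequality gives

$$|\xi^j\cdot\xi^l|\le\sqrt{6N\log M}\le N/4\qquad(j\ne l).\tag{C1}$$

Let $\mu$ be uniform on $2M$ states, obtained by altering each signed pattern in at most $N/8$ places. The presented pattern has overlap at least $3N/4$ with its own state and at most $N/2$ with any other. The probability of a wrong response is thus at most $2Me^{-\varepsilon N/4}=2/M$. Fano's inequality gives $I(h;\sigma)\ge\frac12\log M$. Using Lemma 1 when $M=M_0$, we conclude that

$$MI_N\ge\tfrac12\log M,\qquad\text{and}\qquad MI_{k+1}\ge\tfrac12\log M_0\ \text{ if }M=M_0.\tag{C2}$$

### 3. A network of order k captures few patterns

Put $s_j(\sigma)=\varepsilon\,\xi^j\cdot\sigma$. Call $\sigma$ *aligned* with pattern $j$ if $|s_j|>\frac18\log M$, that is, if $|\xi^j\cdot\sigma|>N/64$. Say that $\mu$ *captures* $j$ if the aligned states have mass at least $\eta=M^{-17}$.

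Lemma 3 supplies an $(\eta/2)$-net for $\mathcal E_k$ of size at most $\exp(CN^k\log M)$. A fixed net element gives mass at least $\eta/2$ to the states aligned with $j$ with probability at most $4M^{17}e^{-N/8192}$, by the Hoeffding and Markov inequalities. These events are independent over $j$. Hence the probability that some $\mu\in\mathcal E_k$ captures $m$ patterns is at most

$$\exp(CN^k\log M)\,\big(4M^{18}e^{-N/8192}\big)^m.$$

For small $c_0$, it follows that every $\mu\in\mathcal E_k$ captures at most $CN^{k-1}\log M$ patterns.

By (A1), every stimulus has $\mathrm{KL}(p_h\|\mu)\le16\log M$. Since $M\ge cN^k$, the captured patterns contribute at most $C\log^2M/N$ to $\mathbb E\,\mathrm{KL}(p_h\|\mu)$.

### 4. The remaining patterns carry little information

Jensen's inequality gives

$$\mathrm{KL}(p_h\|\mu)\le\log\mathbb E_\mu(p_h/\mu)^2\le\log\mathbb E_\mu e^{2h\cdot\sigma}-2\mathbb E_\mu[h\cdot\sigma].$$

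Averaging over the two signs of pattern $j$ bounds its divergence by $\log\mathbb E_\mu\cosh2s_j$.

Define $V_j(\sigma)=\cosh2s_j-1$ when $\sigma$ is not aligned with $j$, and $V_j(\sigma)=0$ otherwise. Then $0\le V_j\le M^{1/4}$. Since $\cosh2s_j\le M^{16}$ always, an uncaptured pattern has

$$\mathbb E_\mu\cosh2s_j\le1+\mathbb E_\mu V_j+1/M.$$

With $\bar V=M^{-1}\sum_jV_j$, the uncaptured patterns therefore contribute at most

$$\log\big(1+\max_\sigma\bar V(\sigma)+1/M\big).\tag{C3}$$

We claim that

$$\max_\sigma\bar V(\sigma)\le2\big(e^{2\varepsilon^2N}-1\big)+C\log^2M/N.\tag{C4}$$

For fixed $\sigma$, the $V_j$ are independent, with mean at most $\cosh^N(2\varepsilon)-1\le e^{2\varepsilon^2N}-1$. A variable $V\in[0,b]$ satisfies $\mathbb Ee^{V/b}\le e^{2\mathbb EV/b}$. So the average of $M$ independent copies exceeds $2\mathbb EV+bN/M$ with probability at most $e^{-N}$. This permits a union bound over all $2^N$ states.

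If $M\ge N^3$, taking $b=M^{1/4}$ proves (C4).

If $M<N^3$, apply the same estimate to $V_j\mathbf 1_{\{|s_j|\le1\}}$ with $b=3$. The error term is $3N/M\le C/N$. It remains to treat $J=\{j:|s_j(\sigma)|>1\}$. Bounding the largest eigenvalue of the Gram matrix of these patterns by (C1) gives

$$\frac{|J|}{\varepsilon^2}\le\sum_{j\in J}(\xi^j\cdot\sigma)^2\le N\Big(N+|J|\sqrt{6N\log M}\Big).$$

For large $N$ this forces $|J|\le2\varepsilon^2N^2=128\log^2M$. These indices add at most $128M^{-3/4}\log^2M\le\log^2M/N$ to $\bar V$, which proves (C4).

Since $2e^x-1\le e^{2x}$, the quantity (C3) is at most $4\varepsilon^2N+C\log^2M/N$. Adding the captured patterns, we obtain

$$I(h;\sigma)\le\mathbb E\,\mathrm{KL}(p_h\|\mu)\le C\,\frac{\log^2M}N\qquad\text{for all }\mu\in\mathcal E_k.\tag{C5}$$

### 5. Assembling the bounds

Part (a) is (C2) and (C5) with $M=M_0$. For part (b), take $M=\lceil e^{2t}\rceil$ if $t\ge\frac12\log M_0$.

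For smaller $t$, present the ensemble with $M=M_0$ with probability $\pi=2t/\log M_0$, and present $h=0$ otherwise. Equation (A2) gives $MI_N\ge t$. The mean divergence in (C5) is multiplied by $\pi$, so $MI_k\le Ct\log N/N$. ∎

## Appendix D: Proof of Theorem 3

### 1. Gaussian tools and a first reduction

Center $h$, so that it has mean zero and covariance $\Sigma$ with $\Sigma_{ii}\le B^2$. Put $L=\log N$. For independent variables $z_j$ and any observation $X$, the chain rule gives

$$\sum_jI(z_j;X)\le I(z;X)\le\sum_jI(z_j;X|z_{-j}).$$

We use Efroimovich's inequality [18] in the following form. If $z$ is standard normal, and $X$ takes finitely many values whose probabilities are smooth and positive in $z$, with Fisher information $F(z)$, then $I(z;X)\le\frac12\log(1+\mathbb EF)$.

Fix an optimal unrestricted network and let $K=\mathbb E[\sigma\sigma^\top]$. Write $h=\sum_jz_jg_j$ with fixed vectors $g_j$ and independent standard normals $z_j$. The Fisher information for $z_j$ is $\mathrm{var}(g_j\cdot\sigma|h)$. Thus

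$$MI_N\le\tfrac12\sum_j\log(1+g_j^\top Kg_j).\tag{D1}$$

If $a\sim\mathcal N(0,s)$ and $y\in\{-1,1\}$, applying (A3) to multiples of $ay$ gives the first of the following two inequalities. The second is elementary.

$$I(a;y)\ge\frac{(\mathbb E[ay])^2}{2s},\qquad\mathbb E[a\tanh a]\ge c\min(s,\sqrt s).\tag{D2}$$

By (D1), $\operatorname{tr}(\Sigma K)\ge2MI_N$, so some state $\sigma^*$ has $\mathrm{var}(h\cdot\sigma^*)\ge2MI_N$. The uniform distribution on $\pm\sigma^*$ belongs to $\mathcal E_2$. By (D2), it gives $MI_2\ge c\min(MI_N,1)$. This settles the theorem if $MI_N\le1$ or $N$ is bounded. From now on, $N$ is large and $MI_2\ge c$.

### 2. Splitting the stimulus

Apply Lemma 2 with biases uniform on $[-T-1,T+1]$, where $T=C\sqrt L$. For $|s|,|t|\le T$, Eq. (B1) gives $\psi(s,t)\ge c(s-t)^2/L$. If the constant in $T$ is large, coordinates with $\max(|h_i|,|h_i'|)>T$ contribute at most one to $\mathbb E|h-h'|^2$. Therefore

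$$\mathbb E|h-h'|^2\le CL\,MI_1+1.$$

Let the $j$th principal component of $h$ have variance $\lambda_j$, mutual information $I_j$ with the probe, and mean squared error $D_j$ when estimated by the same component of $h'$. The Gaussian rate-distortion bound [12] gives $I_j\ge\frac12\log(\lambda_j/D_j)$. Either $D_j\ge\lambda_j/2$ or $I_j>1/3$, so

$$\min(\lambda_j,L)\le2D_j+3LI_j.$$

Write $h=u+v$, where $u=\Pi h$ is the projection onto the $d_u$ principal directions with $\lambda_j>L$. Summing over $j$ and using $\sum_jI_j\le MI_1$ gives

$$D:=1+d_uL+\mathbb E|v|^2\le CL\,MI_2.\tag{D3}$$

### 3. Extracting a linear code

Choose powers of two $Q\in[N^2,2N^2)$ and $\Lambda\in[4\sqrt L,8\sqrt L)$. Define

$$2^m=2\Lambda Q,\qquad\pi=\frac1{6(2m+1)},\qquad\kappa=\frac\pi\Lambda,\qquad r=\lfloor N/2\rfloor.$$

Then $\kappa^{-2}$ is of order $L^3$.

Rotating the underlying normal variables, write $v=\sum_{j\le N}z_jg_j$ with $g_j^\top Kg_l=\gamma_j\mathbf 1_{\{j=l\}}$ and $\gamma_1\ge\gamma_2\ge\cdots$. Put

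$$s_j=\min(\kappa^2\gamma_j,1),\qquad S=\sum_{j\le r}s_j.$$

Apply (D1) to this expansion together with a $d_u$-term expansion of $u$. Every $g^\top Kg$ is at most $B^2N^2$. In particular, $\log(1+\gamma_j)\le\min(\gamma_j,CL)\le C\kappa^{-2}s_j$. Since $\sum_{j\le N}s_j\le3S$,

$$MI_N\le C(D+L^3S).\tag{D4}$$

By (D3) and (D4), it suffices to prove

$$S\le C(D+MI_2).\tag{D5}$$

Let $W$ be the $N\times r$ matrix with columns $\sqrt{s_j}\,Kg_j/(\kappa\gamma_j)$, taken to be zero when $\gamma_j=0$. The vectors $K^{1/2}g_j/\sqrt{\gamma_j}$ are orthonormal, so $WW^\top\preceq K$. Hence every row $w_i$ of $W$ has norm at most one. The vector $a=\kappa W^\top v$ has independent coordinates $a_j=\sqrt{s_j}\,z_j$.

Our pairwise network will imitate $r$ uncoupled neurons driven by $a$. Their response law is

$$q_a(y)\propto e^{a\cdot y},\qquad y\in\{-1,1\}^r.$$

We need one property of this law, a bound of reverse hypercontractive type [19].

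**Lemma 4.** *Every fixed nonempty $\mathcal A\subseteq\{-1,1\}^r$ satisfies*

$$\mathbb E\log\frac1{q_a(\mathcal A)}\le2e^2\log\frac1{q_0(\mathcal A)}.$$

*Proof.* Let $\alpha_j(y_{<j})$ be the conditional mean of $y_j$ under the uniform distribution on $\mathcal A$. The chain rule and Pinsker's inequality give $\sum_j\mathbb E\alpha_j^2\le2\log(1/q_0(\mathcal A))$.

Given $a$, generate the $y_j$ successively with means $\alpha_j+(1-|\alpha_j|)\tanh a_j$. Call the resulting law $\rho_a$. It is supported on $\mathcal A$, so $\log(1/q_a(\mathcal A))\le\mathrm{KL}(\rho_a\|q_a)$. Each $a_j$ is symmetric and independent of $y_{<j}$. Thus $y$ is uniform on $\mathcal A$ after averaging over $a$.

The $j$th conditional KL divergence is at most the corresponding chi-squared divergence,

$$\frac{(\alpha_j-|\alpha_j|\tanh a_j)^2}{1-\tanh^2a_j}=\alpha_j^2\,e^{-2a_j\operatorname{sgn}\alpha_j}.$$

Its mean over $a_j$ is $\alpha_j^2e^{2s_j}\le e^2\alpha_j^2$. Summing over $j$ completes the proof. ∎

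### 4. Building the pairwise network

*Output neurons.* Include each neuron in a set $O$ independently with probability $\pi$, and put

$$\delta=\Lambda^{-1}\sum_{i\in O}v_iw_i-a=\Lambda^{-1}\sum_i(\mathbf 1_{\{i\in O\}}-\pi)v_iw_i.$$

Averaged over $O$ and $v$, we have $\mathbb E|\delta|^2\le\mathbb E|v|^2$. By Markov's inequality, we can fix $O$ with $|O|\le3\pi N$ and $\mathbb E|\delta|^2\le3\mathbb E|v|^2$.

Round each $w_i$ to a vector $\tilde w_i$ with entries in $Q^{-1}\mathbb Z$. Then $|\tilde w_i|\le2$ and $|(\tilde w_i-w_i)\cdot y|\le1/N$. Define the integers $t_i(y)=Q(\tilde w_i\cdot y+\Lambda)$ and the set

$$\mathcal Y=\{y:0\le t_i(y)<2^m\text{ for all }i\in O\}.$$

Hoeffding's inequality gives $q_0(\mathcal Y)\ge1-2/N\ge1/2$.

*Arithmetic.* We combine squared linear penalties, as in the converter of Tank and Hopfield [20], with uniform dither [21]. Draw independent integers $\omega_i$ uniformly from $\{0,\dots,2^m-1\}$. For $y\in\mathcal Y$, define a state $\sigma(y)$ using disjoint groups of neurons:

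- $r$ neurons display $y$.
- For each $i\in O$, a group of $m$ neurons displays the binary digits of $t_i(y)$.
- For each $i\in O$, a group of $m+1$ neurons displays the binary digits of $t_i(y)+\omega_i$. The leading digit is displayed by neuron $i$ itself.
- All other neurons are clamped.

There is room because $r+(2m+1)|O|\le N$. Finally, reverse the sign convention of each neuron outside $O$ independently with probability $1/2$. We call these signs and the $\omega_i$ the *wiring*.

For any wiring, the states $\sigma(y)$, $y\in\mathcal Y$, are distinct and are exactly the solutions of a system of linear equations in $\sigma$. The sum of the squared residuals is a constraint polynomial of degree two.

For fixed $y\in\mathcal Y$ and random wiring, the $\sigma_i(y)$ are independent. Outside $O$ they have mean zero. For $i\in O$, the leading digit is one with probability $t_i(y)/2^m$, so $\sigma_i(y)$ has mean $\tilde w_i\cdot y/\Lambda$. The mean of $v\cdot\sigma(y)$ is therefore within $|v|$ of $(a+\delta)\cdot y$.

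With $\tanh$ acting coordinatewise, set

$$\chi(y)=v\cdot\sigma(y)-a\cdot y-\delta\cdot\tanh a,\qquad G_\lambda=\log\sum_{y\in\mathcal Y}q_a(y)e^{\lambda\chi(y)}.$$

Apply Hoeffding's lemma first to the wiring and then to $\delta\cdot(y-\tanh a)$ under $q_a$. For $|\lambda|\le2$, this gives

$$\mathbb E_{\rm wiring}\,e^{G_\lambda}\le\exp\big(2|v|^2+2|v|+2|\delta|^2\big).$$

By Jensen's inequality, the average over both wiring and stimulus satisfies

$$\mathbb E\,G_\lambda\le CD.\tag{D6}$$

*Neutralizing the strong directions.* The vectors $\Pi\sigma(y)$ lie in a $d_u$-dimensional ball of radius $\sqrt N$. This ball is covered by at most $(3N)^{d_u}$ balls of radius $N^{-1/2}$. For each wiring we can therefore choose a center $\zeta$ and a set $\mathcal A\subseteq\mathcal Y$, independent of $h$, with

$$q_0(\mathcal A)\ge\tfrac12(3N)^{-d_u},\qquad|\Pi\sigma(y)-\zeta|\le N^{-1/2}\ \text{ on }\mathcal A.$$

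Our network is supported on the states $\sigma(y)$, $y\in\mathcal Y$, with

$$\mu(\sigma(y))\propto\exp\big(-N|\Pi\sigma(y)-\zeta|^2\big).$$

It belongs to $\mathcal E_2$.

### 5. The information transmitted

In terms of $y$, the response law is $p_h\propto\mathbf 1_{\mathcal Y}\,q_a\,e^{\chi+\phi}$, where

$$\phi=u\cdot(\Pi\sigma-\zeta)-N|\Pi\sigma-\zeta|^2.$$

Let $Z$ be the normalizing sum. Then $\mathrm{KL}(p_h\|q_a)=\mathbb E_{p_h}[\chi+\phi]-\log Z$.

We have $\phi\le|u|^2/(4N)$ everywhere, and (A3) gives $2\,\mathbb E_{p_h}\chi\le\mathrm{KL}(p_h\|q_a)+G_2$. On $\mathcal A$ we have $\phi\ge-1-|u|/\sqrt N$, and Cauchy–Schwarz gives

$$\sum_{y\in\mathcal A}q_a(y)e^{\chi(y)}\ge q_a(\mathcal A)^2\,e^{-G_{-1}}.$$

Combining these bounds,

$$\mathrm{KL}(p_h\|q_a)\le G_2+2G_{-1}+4\log\frac1{q_a(\mathcal A)}+C\Big(1+\frac{|u|^2}N\Big).$$

Now use (D6), Lemma 4 and $\mathbb E|u|^2\le B^2N$. Some fixed wiring satisfies $\mathbb E\,\mathrm{KL}(p_h\|q_a)\le CD$.

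Since $q_a$ is a product law, this divergence dominates the sum of the divergences of the marginals. Pinsker's inequality gives $\mathbb E\big|\mathbb E[y|h]-\tanh a\big|^2\le CD$. By (D2) and Cauchy–Schwarz,

$$\mathbb E[a\cdot y]\ge cS-\sqrt{CDS}.$$

If $S$ exceeds a sufficiently large multiple of $D$, the right side is at least $cS/2$. In that case, independence of the $a_j$, (D2) and Cauchy–Schwarz give

$$MI_2\ge\sum_jI(a_j;y_j)\ge\frac{(\mathbb E[a\cdot y])^2}{2S}\ge\frac{c^2S}8.$$

In either case (D5) holds, and the theorem follows. ∎
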